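# The Effective Sample Size of Kernel Online AUC Maximization with a Reservoir Buffer

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kernel methods for online AUC maximization compare each incoming instance with a reservoir sample of $N$ instances from the other class. In practice $N$ stays fixed while the stream length $T$ grows, and existing risk bounds then stop improving. We ask what the rest of the stream is worth, and show that an i.i.d. stream is worth about $N\log T$ examples. With harmonic step sizes and averaging, the excess hinge risk over any ranker of norm $B$ is $O(B/\sqrt{N\log T})$, which vanishes even for $N=1$. On separable data the AUC error is $O(B^4/(N\log T)^2)$. A matching lower bound holds for the Gaussian kernel and for random Fourier features, so the required stream length is exponential in $B^2/N$. Finally, with a constant step size $\eta$, the learner can memorize its buffers once $\eta T$ exceeds a multiple of $N$. We give a separable distribution on which the test AUC rises to nearly 1, falls to nearly 0 at this threshold, and stays there for exponentially many rounds.**

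## I. Introduction

The AUC of a scoring function is the probability that it places a random positive instance above a random negative one. Its convex surrogates involve pairs of instances, so an online learner needs some record of the past. The standard record, introduced for this purpose in [1], is a reservoir sample [2] of each class.

Ding, Liu, Zhao and Hoi [3] combine reservoirs with a kernel feature map and mini-batch gradient descent. They call the framework KOAM, and its Fourier and Nyström versions FOAM and NOAM. Their regret bounds concern the loss against the buffers. Their experiments use buffers of size 100 on datasets with up to a million instances.

These choices interact. A reservoir of size $N$ admits only about $N\ln(eT/N)$ instances in $T$ rounds, and a kernel model can fit each of them individually. The loss against the buffers may therefore vanish while new pairs are ranked badly. On the other hand, every round brings a fresh instance. Should the learner be credited with $N$ examples, with $T$, or with something in between?

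For i.i.d. streams we show that the right count is $n\approx N\log T$.

1. On arbitrary data, KOAM with steps proportional to $1/t$ has excess hinge risk $O(B/\sqrt n)$ over rankers of norm $B$. The best previous bounds we know for reservoir sampling contain a term of order $1/\sqrt N$, however long the stream is [4].
2. On separable data, a constant step gives AUC error $O(B^4/n^2)$. The square appears because a misranked pair has to escape both buffers.
3. The separable rate is tight. Moreover, $n$ cannot be replaced by a quantity of larger order in the first bound, for any steps in $[0,1]$ and any averaging.
4. A small constant step $\eta$ is safe when $\eta T\ll N$ and can reverse the ranking when $\eta T\gg N$. For the step $T^{-1/2}$ analyzed in [3], the critical buffer size is $\Theta(\sqrt T)$.

Section II reviews earlier work, Section III defines the algorithms, and Section IV states the results. The proofs are in the Appendix.

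## II. Related Work

Three lines of work are relevant.

**Buffer-based Pairwise Learning.** Generalization bounds for online pairwise learning with finite buffers were given in [5] and improved by Kar et al. [4], which is the closest work to ours. They account for the dependence between the model and the buffer by uniform convergence over a bounded class. Their bounds vanish only if $N\to\infty$. Later methods change the buffer policy, using stratified samples [6], moving averages [7], or the previous instance alone [8]. The last of these attains excess risk $O(T^{-1/2})$ on i.i.d. data. Our upper bounds improve what is known for the reservoir policy. Our lower bound shows that its sample complexity is exponentially worse than that of [8].

**Gradient Descent on Reused Data.** The ratio $\eta T/N$ is familiar from stability bounds for multi-pass stochastic gradient descent [9]. Overfitting to a replay buffer has been observed in continual learning [10]. Our proof of Theorem 1 borrows two devices: comparison with a delayed iterate, as in the analysis of dependent data [11], and the use of an earlier iterate as the comparator [12]. Combining them over all dyadic delays gives the joint dependence on $N$ and $\log T$. Theorem 2 uses the perceptron argument [13] and the conditional value at risk [14].

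**Kernel Approximation and Surrogate Losses.** Random Fourier features [15] and the Nyström method [16] are usually judged by how well they approximate the kernel. The failures shown here persist with the exact kernel. They are also distinct from the AUC inconsistency of the hinge loss [17], since they occur on separable data, where that loss is consistent.

To our knowledge, neither a risk bound that vanishes for a fixed reservoir nor a matching lower bound was previously available.

## III. Algorithms

### A. Problem Setting

The examples $(\mathbf x_t,y_t)$ are i.i.d., with class laws $P_\pm$ and class probabilities $\pi_\pm$. Let $\pi=\min(\pi_+,\pi_-)>0$. Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line.

We fix a feature map $\mathbf z$ into a separable Hilbert space with $\|\mathbf z(\mathbf x)\|\le1$, and write $f_{\mathbf w}(\mathbf x)=\langle\mathbf w,\mathbf z(\mathbf x)\rangle$. This covers the exact Gaussian kernel and the FOAM map with $m$ frequencies, scaled by $m^{-1/2}$. It also covers a Nyström map chosen independently of the stream. We do not analyze the warm-up phase of NOAM.

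Let $\ell(a)=(1-a)_+$. For independent $\mathbf x\sim P_+$ and $\mathbf x'\sim P_-$, define

$$L(\mathbf w)=\mathbb E\,\ell\big(f_{\mathbf w}(\mathbf x)-f_{\mathbf w}(\mathbf x')\big),\qquad 
\mathrm{err}(\mathbf w)=\Pr\big(f_{\mathbf w}(\mathbf x)-f_{\mathbf w}(\mathbf x')\le\tfrac12\big).$$

Then $1-\mathrm{AUC}\le\mathrm{err}\le2L$ and $1-\mathrm{AUC}\le L$. A distribution is *$B$-separable* if $L(\mathbf u)=0$ for some $\mathbf u$ with $\|\mathbf u\|\le B$.

### B. KOAM with Harmonic Averaging

Each class has a buffer of capacity $N$. The $k$-th instance of a class is *inserted* with probability $\min(1,N/k)$. If the buffer is full, it replaces a uniformly chosen member. Let $I_t\subseteq\{1,\dots,t-1\}$ index the buffer of class $-y_t$ in round $t$. Starting from $\mathbf w_1=\mathbf 0$, KOAM takes a subgradient step on

$$\mathcal L_t(\mathbf w)=\frac1{|I_t|}\sum_{i\in I_t}\ell(\langle\mathbf w,\mathbf d_{ti}\rangle),\qquad \mathbf d_{ti}=y_t\big(\mathbf z(\mathbf x_t)-\mathbf z(\mathbf x_i)\big).$$

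Explicitly,

$$\mathbf w_{t+1}=\mathbf w_t+\eta_t\mathbf g_t,\qquad 
\mathbf g_t=\frac1{|I_t|}\sum_{i\in I_t:\ \langle\mathbf w_t,\mathbf d_{ti}\rangle<1}\mathbf d_{ti}.$$

This is the update of [3], with its factor $1/2$ absorbed into $\eta_t$. If $I_t=\emptyset$, we set $\mathcal L_t\equiv1$ and $\mathbf g_t=\mathbf 0$. In that case all iterates so far are zero.

A reservoir is renewed at a constant rate in logarithmic time, so we average on that scale. For a starting round $t_0$, the *harmonic average* is

$$\bar{\mathbf w}=\frac1\Lambda\sum_{t=t_0}^T\frac{\mathbf w_t}{t},\qquad \Lambda=\sum_{t=t_0}^T\frac1t\ \ge\ \ln\frac T{t_0}.$$

Maintaining it requires one additional vector.

### C. The Two-Star Distribution

Our negative results use one family of distributions, $\mathcal D(K,q)$. Take the Gaussian kernel with bandwidth 1; other bandwidths follow by rescaling. Let $\mathbf e_0,\dots,\mathbf e_K$ be orthonormal. An instance of class $y$ is

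- the *hub* $y\mathbf e_0$, with probability $1-q$;
- the *leaf* $-y\mathbf e_0+\mathbf e_i$, with probability $q/K$ for each $i=1,\dots,K$.

Thus the leaves of each class surround the hub of the other class.

Let $G$ be the Gaussian kernel matrix of these $2K+2$ points. A feature map is *faithful* if its Gram matrix $\hat G$ satisfies $\frac12G\preceq\hat G\preceq\frac32G$. The exact kernel is faithful. By Lemma 3, the FOAM map is faithful with probability at least $1-\delta$ once $m\ge CK\ln(2K/\delta)$.

## IV. Theoretical Analyses

### A. Risk Bound for Arbitrary Data

**Theorem 1.** Let $t_0=\lceil N/\pi\rceil$, suppose $\Lambda\ge1$, and let $S\ge1$. Take $\eta_t=0$ for $t<t_0$ and $\eta_t=S/(\Lambda t)$ for $t\ge t_0$. Then, for every distribution,

$$\mathbb E L(\bar{\mathbf w})\le\min_{\mathbf u}\Big\{L(\mathbf u)+\frac{\|\mathbf u\|^2}{S}\Big\}+\frac{CS}{N\Lambda}.$$

**Remark.** For $B\ge1$, the choice $S=B\sqrt{N\Lambda}$ gives excess risk $CB/\sqrt{N\Lambda}$ over the ball of radius $B$. The choice $S=\sqrt{N\Lambda}$ gives $\mathbb EL(\bar{\mathbf w})\to\inf L$ for every fixed $N$. When $N$ is a small constant multiple of $\pi T$, we recover the usual rate $B/\sqrt{\pi T}$. No projection is needed, and the number of features does not appear.

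### B. AUC Bound for Separable Data

**Theorem 2.** Let the distribution be $B$-separable and let $\eta_t=\eta\in(0,1]$. For every $1\le t_0\le T$,

$$\mathbb E[1-\mathrm{AUC}(\bar{\mathbf w})]\le\mathbb E\,\mathrm{err}(\bar{\mathbf w})\le C\Big(\frac{B^2}{N\Lambda}\Big)^2+\frac{CN^2}{\eta\pi t_0}.$$

**Remark.** Fix $\eta$ and $\pi$, and take $t_0=\lceil T^{9/10}\rceil$. For large $T$ and all $N\le T^{1/5}$, the bound is $CB^4/(N\ln T)^2$.

### C. Lower Bound

**Theorem 3.** There is an absolute constant $B_0$ with the following property. Let $B\ge B_0$, $T\ge N$ and $n=N\ln(eT/N)$. There are $K\le B^2$ and $q\le\frac12$ such that, for all class probabilities and every faithful feature map, $\mathcal D(K,q)$ is $B$-separable and the following holds with probability at least $3/4$. For all step sizes in $[0,1]$, every convex combination $\mathbf w$ of $\mathbf w_1,\dots,\mathbf w_{T+1}$ satisfies

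$$\mathrm{err}(\mathbf w)\ge\frac14\qquad\text{or}\qquad 1-\mathrm{AUC}(\mathbf w)\ge c\min\Big\{1,\frac{B^4}{n^2}\Big\}.$$

The steps and averaging weights may even be chosen in hindsight.

**Corollary 1.** Fix $N$, $\eta\in(0,1]$, $\pi_\pm$ and $B\ge B_0$. Use the Gaussian kernel and $t_0=\lceil T^{9/10}\rceil$. For all large $T$, the supremum of $\mathbb E[1-\mathrm{AUC}(\bar{\mathbf w})]$ over $B$-separable distributions in all dimensions is within absolute constant factors of

$$\frac{B^4}{(N\ln T)^2}.$$

**Remark.** With a fixed reservoir, guaranteeing a small expected error $\epsilon$ therefore takes

$$T=\exp\big(\Theta(B^2/(N\sqrt\epsilon))\big)$$

rounds. Theorem 3 also limits improvements of Theorem 1. For $B=\max(B_0,\sqrt n)$ it gives $\mathbb EL(\mathbf w)\ge c$, although a ranker of norm at most $B$ has zero risk. Hence an excess risk bound $B/\sqrt{n'}$ valid for all $B\ge1$ requires $n'\le Cn$.

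### D. Reversal under a Constant Step Size

Write $A_T=\frac1T\sum_{t\le T}\mathbb E\,\mathrm{AUC}(\mathbf w_t)$ for the mean test AUC along the run.

**Theorem 4.** Let $\eta_t=\eta\in(0,1]$. For every distribution and every $\mathbf u$,

$$\frac1T\sum_{t\le T}\mathbb EL(\mathbf w_t)\le L(\mathbf u)+\frac{\|\mathbf u\|^2}{2\eta T}+\frac1{\pi T}+C\sqrt{\frac{\eta T}N+\frac\eta\pi}.\tag{1}$$

Moreover, for each $\epsilon\in(0,1)$ there is $M$ with the following property. Run KOAM on $\mathcal D(K,1-\epsilon/12)$ with balanced classes, a faithful map, $N\ge M$ and $\eta\le1/M$.

(a) If $M\le\eta T\le N/M$, then $A_T\ge1-\epsilon$.

(b) If $\eta T\ge MN$ and $N\ln(eT/N)\le K/M$, then $A_T\le\epsilon$.

**Remark.** For large $K$, parts (a) and (b) describe the same run at two horizons. The reversal lasts until $T$ is exponential in $K/N$. The proof shows that the average buffer loss in (b) is close to zero, so a regret bound for that loss gives no warning of the reversal. For FOAM, $O_\epsilon(n\ln n)$ frequencies suffice to produce it, where $n=N\ln(eT/N)$, and adding more does not help.

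## V. Conclusion

With a reservoir of size $N$, kernel online AUC maximization has an effective sample size of order $N\log T$ in the worst case. Harmonic weights make use of all of it. A constant step can instead lead the learner to memorize its buffers and reverse the ranking.

Our constants are not optimized, and we make no empirical claims. Two questions remain open. We have shown that Theorem 1 is tight when $B^2\asymp N\log T$, but not for each smaller $B$. We also do not know whether the last iterate satisfies the bound of Theorem 2.

## VI. Appendix

### A. Two General Lemmas

Let $\nu_t^y$ be one plus the number of class-$y$ labels before round $t$. The binomial formula gives $\mathbb E[1/\nu_t^y]\le1/(\pi_yt)$. Consequently,

$$\Pr(I_t=\emptyset)\le(1-\pi)^{t-1}\le\frac1{\pi t},\qquad 
\mathbb E\Big[\frac{1}{|I_t|};\,I_t\ne\emptyset\Big]\le\frac1N+\frac2{\pi t}.\tag{2}$$

Let $\mathcal G$ be the $\sigma$-field generated by all labels and reservoir decisions. Given $\mathcal G$, the sets $I_t$ are fixed and the instances are independent, with $\mathbf x_t\sim P_{y_t}$. In particular, $\mathbb E\mathcal L_t(\mathbf u)\le L(\mathbf u)+\Pr(I_t=\emptyset)$ for every fixed $\mathbf u$.

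**Lemma 1.** On every sample path, for all $\mathbf v$ and $s\le t$,

$$\|\mathbf w_t-\mathbf v\|^2\le\|\mathbf w_s-\mathbf v\|^2+\sum_{r=s}^{t-1}\Big[2\eta_r\big(\mathcal L_r(\mathbf v)-\mathcal L_r(\mathbf w_r)\big)+4\eta_r^2\Big].\tag{3}$$

If all $\eta_r\le1$, then $\|\mathbf w_t\|^2\le6\sum_{r<t}\eta_r$. If in addition $\langle\mathbf v,\mathbf d_{ri}\rangle\ge4$ for all $r<t$ and $i\in I_r$, then

$$\|\mathbf w_t-\mathbf v\|^2+\sum_{r<t:\,I_r\neq\emptyset}\Big(\|\mathbf w_{r+1}-\mathbf w_r\|+\eta_r\mathcal L_r(\mathbf w_r)\Big)\le\|\mathbf v\|^2.\tag{4}$$

*Proof.* Let $\alpha_r$ be the fraction of $I_r$ that contributes to $\mathbf g_r$, so that $\|\mathbf g_r\|\le2\alpha_r\le2$. Expanding the square and using convexity gives (3). The norm bound follows from $\langle\mathbf w_r,\mathbf g_r\rangle\le1$.

For (4), the margin condition gives $\langle\mathbf g_r,\mathbf v-\mathbf w_r\rangle\ge\mathcal L_r(\mathbf w_r)+3\alpha_r$ when $I_r\ne\emptyset$. Also $\eta_r^2\|\mathbf g_r\|^2\le4\eta_r\alpha_r$. The squared distance to $\mathbf v$ therefore drops by at least $2\eta_r(\mathcal L_r(\mathbf w_r)+\alpha_r)$, while $\|\mathbf w_{r+1}-\mathbf w_r\|\le2\eta_r\alpha_r$. □

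The next lemma bounds the bias of the buffer loss by the recent movement of the iterates. Put $\delta_t^2=\mathbb E\|\mathbf w_t-\mathbf w_{\lceil t/2\rceil}\|^2$ and $s_j=\lceil s/2^j\rceil$.

**Lemma 2.** For deterministic step sizes and $s\le r$,

$$\big|\mathbb E[\mathcal L_r(\mathbf w_s)-L(\mathbf w_s)]\big|\le C\sqrt{\frac1N+\frac1{\pi r}}\ \sum_{j\ge0}2^{-j/2}\delta_{s_j}.$$

*Proof.* Condition on $\mathcal G$ and write $I=I_r$. If $I=\emptyset$, then $\mathbf w_s=\mathbf 0$ and the difference is zero. Otherwise, integrating out $\mathbf x_r$ turns the difference into $|I|^{-1}\sum_{i\in I}\varphi(\mathbf w_s,\mathbf x_i)$, where

$$\varphi(\mathbf w,\mathbf b)=\mathbb E_{\mathbf x\sim P_{y_r}}\ell\big(y_r(f_{\mathbf w}(\mathbf x)-f_{\mathbf w}(\mathbf b))\big)-L(\mathbf w).$$

For fixed $\mathbf w$, this has mean zero under $\mathbf b\sim P_{-y_r}$. Hence the indices $i\ge s$ contribute nothing.

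Split the other indices into $I^j=I\cap[s_j,s_{j-1})$ for $j\ge1$. The instances indexed by $I^j$ are independent of $\mathbf w_{s_j}$. Their contribution thus has the same mean as $Z(\mathbf w_s)$, where

$$Z(\mathbf w)=\frac1{|I|}\sum_{i\in I^j}\big[\varphi(\mathbf w,\mathbf x_i)-\varphi(\mathbf w_{s_j},\mathbf x_i)\big].$$

Let $Z_a$ be the supremum of $|Z(\mathbf w)|$ over $\|\mathbf w-\mathbf w_{s_j}\|\le a$. We use the contraction inequality [18, Theorem 4.12]. For independent signs $\varepsilon_i$, a bounded set $A$ of real vectors, and 1-Lipschitz functions $\phi_i$ vanishing at 0, it gives

$$\Big\|\sup_{b\in A}\Big|\sum_i\varepsilon_i\phi_i(b_i)\Big|\Big\|_{L^4}\le2\Big\|\sup_{b\in A}\Big|\sum_i\varepsilon_ib_i\Big|\Big\|_{L^4}.$$

Fix $\mathbf w_{s_j}$, symmetrize, move the expectation over $\mathbf x$ outside by Jensen's inequality, and apply contraction. Since $\mathbb E\|\sum_i\varepsilon_i\mathbf v_i\|^4\le3(\sum_i\|\mathbf v_i\|^2)^2$ in a Hilbert space, we obtain $\|Z_a\|_{L^4}\le Ca\sqrt{|I^j|}/|I|$.

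Let $\rho^2=\mathbb E[\|\mathbf w_s-\mathbf w_{s_j}\|^2\mid\mathcal G]$. This distance exceeds $2^k\rho$ with conditional probability at most $4^{-k}$. Hölder's inequality gives

$$\mathbb E\big[|Z(\mathbf w_s)|\,\big|\,\mathcal G\big]\le\|Z_\rho\|_{L^4}+\sum_{k\ge0}4^{-3k/4}\|Z_{2^{k+1}\rho}\|_{L^4}\le C\rho\frac{\sqrt{|I^j|}}{|I|}.$$

Now remove the conditioning. Given its size, $I$ is a uniform subset of $\{1,\dots,r-1\}$. Also $s_{j-1}-s_j\le2^{1-j}(r-1)$. By (2),

$$\mathbb E\big[|I^j|/|I|^2;\,I\neq\emptyset\big]\le2^{1-j}\Big(\frac1N+\frac2{\pi r}\Big).$$

Finally, $(\mathbb E\rho^2)^{1/2}\le\sum_{k<j}\delta_{s_k}$ by the triangle inequality. Apply Cauchy–Schwarz and sum over $j$. □

### B. Proof of Theorem 1

*Proof.* We bound the movement of the iterates in terms of the bias, and then use Lemma 2 to bound the bias in terms of the movement. Sums over time stop at $T$.

Let $\lambda_t=\mathbb EL(\mathbf w_t)$. Since $\pi t_0\ge N$, Lemma 2 gives

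$$|\mathbb E\mathcal L_r(\mathbf w_s)-\lambda_s|\le\Delta_s:=\frac C{\sqrt N}\sum_{j\ge0}2^{-j/2}\delta_{s_j}\qquad(t_0\le s\le r).$$

Let $\mathbf u$ minimize $L(\mathbf u)+\|\mathbf u\|^2/S$, and put

$$U=\|\mathbf u\|^2,\qquad V=\max_{t\le T+1}\mathbb E\|\mathbf w_t-\mathbf u\|^2,\qquad 
R=\sum_t\Big(2\eta_t\Delta_t+4\eta_t^2+\frac{2\eta_t}{\pi t}\Big).$$

*Step 1: distance to $\mathbf u$.* By (2) and (3), for every $t\le T+1$,

$$\mathbb E\|\mathbf w_t-\mathbf u\|^2+2\sum_{r<t}\eta_r\big(\lambda_r-L(\mathbf u)\big)\le U+R.\tag{5}$$

Optimality of $\mathbf u$ means that $-2\mathbf u/S$ is a subgradient of $L$ at $\mathbf u$. Therefore

$$e_t:=\lambda_t-L(\mathbf u)+2\sqrt{UV}/S\ge0.$$

Since $\sum_t\eta_t=S$, inequality (5) gives $V\le U+R+4\sqrt{UV}$. Solving for $V$ and using (5) again, we find

$$V\le18(U+R),\qquad\sum_t\eta_te_t\le C(U+R).\tag{6}$$

*Step 2: movement.* Let $t>2t_0$ and $s=\lceil t/2\rceil$. Apply (3) with $\mathbf v=\mathbf w_s$. Using $\lambda_s-\lambda_r\le e_s$ and $\sum_{r=s}^{t-1}\eta_r\le s\eta_s$, we get

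$$\frac{\delta_t^2}t\le2\eta_s(e_s+\Delta_s)+\frac1t\sum_{r=s}^{t-1}\big(2\eta_r\Delta_r+4\eta_r^2\big).$$

Each $s$ arises from at most two values of $t$. Each $r$ appears only for $r<t\le2r$, and these values of $1/t$ sum to at most 1. For the remaining rounds, $\delta_t=0$ if $t\le t_0$, and $\delta_t^2\le4V$ if $t_0<t\le2t_0$. By (6),

$$\sum_t\frac{\delta_t^2}t\le C(U+R).\tag{7}$$

*Step 3: bias.* For $t\ge2$ and any $j$, the sum of $1/s$ over all $s$ with $s_j=t$ is at most $2/t$. Cauchy–Schwarz and (7) now give

$$\sum_s\eta_s\Delta_s\le\frac{CS}{\Lambda\sqrt N}\sum_{t\ge t_0}\frac{\delta_t}t\le CS\sqrt{\frac{U+R}{N\Lambda}}.$$

The other two sums in $R$ total at most $CS^2/(N\Lambda)$, because $\pi t_0\ge N$ and $S,\Lambda\ge1$. Hence $R\le\frac12(U+R)+CS^2/(N\Lambda)$, and so $R\le U+CS^2/(N\Lambda)$.

Substitute this into (5) with $t=T+1$, divide by $2S$, and use the convexity of $L$. □

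### C. Proof of Theorem 2

*Proof.* Put $\tau=N^2/(\eta\pi t_0)$. We may assume $\tau\le\frac12$, which implies $\pi t_0\ge2N$. Let the algorithm run forever, and let $\mathcal F_t$ be the history through round $t$.

Call the summand in (4) the *cost* of round $r$. Taking $\mathbf v$ to be four times a separator shows that the total cost is at most $16B^2$ almost surely.

*Step 1: a product bound.* Define the mean of the top $\tau$-fraction of negative scores by

$$c_-(\mathbf w)=\sup\{\mathbb E_{P_-}[\phi f_{\mathbf w}]:\ 0\le\phi\le1/\tau,\ \mathbb E_{P_-}\phi=1\}.$$

Define $c_+(\mathbf w)$ in the same way, with $P_+$ and an infimum. Set

$$h_+(\mathbf x,\mathbf w)=(1+c_-(\mathbf w)-f_{\mathbf w}(\mathbf x))_+,\qquad 
h_-(\mathbf x',\mathbf w)=(1+f_{\mathbf w}(\mathbf x')-c_+(\mathbf w))_+,$$

and $\psi_\pm(\mathbf w)=\mathbb E_{P_\pm}h_\pm(\cdot,\mathbf w)$. The functions $h_\pm$ are convex and 2-Lipschitz in $\mathbf w$. Since $\tau\phi\le1$,

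$$\mathbb E_{\mathbf x'\sim P_-}\ell\big(f_{\mathbf w}(\mathbf x)-f_{\mathbf w}(\mathbf x')\big)\ge\tau h_+(\mathbf x,\mathbf w).\tag{8}$$

We have $P_-(f_{\mathbf w}>c_-)\le\tau$, since otherwise the normalized indicator of this event would give a value above the supremum. Likewise $P_+(f_{\mathbf w}<c_+)\le\tau$. Outside these two events, a pair with score difference at most $\frac12$ has both $h_+\ge\frac12$ and $h_-\ge\frac12$. Independence and Markov's inequality give

$$\mathrm{err}(\mathbf w)\le2\tau+4\psi_+(\mathbf w)\psi_-(\mathbf w).\tag{9}$$

*Step 2: the cost of an insertion.* Call round $t$ *regular* if $\pi_yt/2\le\nu_t^y\le2\pi_yt$ for both $y$, and let $J_t$ be the indicator of this event. Kolmogorov's maximal inequality on dyadic blocks shows that all rounds $t\ge t_0$ are regular, except with probability at most $C/(\pi t_0)\le C\tau$.

Suppose a positive instance is inserted in a regular round $t\ge t_0$. Let $h=h_+(\mathbf x_t,\mathbf w_t)$, and let $t'$ be the round of the next positive insertion, which is almost surely finite. We claim that, given $\mathcal F_t$, the expected cost of rounds $t,\dots,t'-1$ is at least $h/4$.

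Call a round $r>t$ *live* if $r\le t'$ and $\|\mathbf w_k-\mathbf w_t\|\le h/4$ for all $t<k\le r$. This event belongs to $\mathcal F_{r-1}$. At the start of a live round, $\mathbf x_t$ is still stored and $h_+(\mathbf x_t,\mathbf w_r)\ge h/2$. By (8),

$$\mathbb E\big[\eta\mathcal L_r(\mathbf w_r)\mathbb I_{(y_r=-1)}\mid\mathcal F_{r-1}\big]\ge\frac{\eta\pi\tau h}{2N}=\frac h4\cdot\frac{2N}{t_0}.$$

The conditional probability of a positive insertion in that round is at most $\pi_+N/\nu_t^+\le2N/t_0$. A live round with $y_r=-1$ precedes $t'$. Summing over live rounds, the loss part of the expected cost is therefore at least $\frac h4\Pr(t'\text{ is live}\mid\mathcal F_t)$.

If $t'$ is not live, the iterates travel more than $h/4$ during rounds $t,\dots,t'-1$. Adding the two parts of the cost proves the claim.

*Step 3: summation.* In a regular round $t\ge t_0$, a positive insertion has conditional probability at least $N/(2t)$, and the inserted instance is a fresh draw from $P_+$. The intervals $[t,t')$ of different insertions are disjoint. Writing $a_t=J_t\psi_+(\mathbf w_t)/t$, we conclude that for every $s\ge t_0$,

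$$\mathbb E\Big[\sum_{t\ge s}a_t\,\Big|\,\mathcal F_{s-1}\Big]\le\frac2N\cdot4\cdot16B^2=\frac{128B^2}N.$$

Since $a_s$ is $\mathcal F_{s-1}$-measurable,

$$\mathbb E\Big(\sum_{t\ge t_0}a_t\Big)^2\le2\,\mathbb E\sum_{s\ge t_0}a_s\sum_{t\ge s}a_t\le2\Big(\frac{128B^2}N\Big)^2.$$

When all rounds $t\ge t_0$ are regular, convexity gives $\psi_+(\bar{\mathbf w})\le\Lambda^{-1}\sum_{t\ge t_0}a_t$. The same argument applies to $\psi_-$. Inequality (9) and Cauchy–Schwarz finish the proof. □

### D. Proofs of Theorem 3 and Corollary 1

Put $\theta=e^{-1/2}$. For a function $f$ on the support of $\mathcal D(K,q)$, define

$$\mathcal Q(f)=\sum_{s=\pm1}\Big[f(s\mathbf e_0)^2+\frac1{1-\theta^2}\sum_{i=1}^K\big(f(s\mathbf e_0+\mathbf e_i)-\theta f(s\mathbf e_0)\big)^2\Big].$$

**Lemma 3.** For a faithful map, $\mathcal Q(f_{\mathbf w})\le2\|\mathbf w\|^2$ for every $\mathbf w$. Every $f$ equals $f_{\mathbf w}$ on the support for some $\mathbf w$ with $\|\mathbf w\|^2\le3\mathcal Q(f)$. The FOAM map is faithful with probability at least $1-\delta$ if $m\ge CK\ln(2K/\delta)$.

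*Proof.* The kernel matrix $G_0$ of one star has hub–leaf entries $\theta$ and off-diagonal leaf–leaf entries $\theta^2$. It is the covariance matrix of $\xi_0$ and the variables $\theta\xi_0+\sqrt{1-\theta^2}\,\xi_i$, where the $\xi_i$ are independent standard normals. Hence $G_0^{-1}$ is the quadratic form in the brackets above.

The matrix $G$ is the Kronecker product of $G_0$ with a $2\times2$ matrix whose eigenvalues are $1\pm e^{-2}$. For a faithful map it follows that $\frac12\mathcal Q(f)\le f^\top\hat G^{-1}f\le3\mathcal Q(f)$. The middle expression is the least squared norm of an interpolant of $f$, which proves the first two claims.

For FOAM, $G^{-1/2}\hat GG^{-1/2}$ is an average of $m$ i.i.d. positive semidefinite matrices with mean equal to the identity. Each has norm at most $CK$, because the cosine and sine vectors have entries in $[-1,1]$ and so have $\mathcal Q\le CK$. For such $p\times p$ matrices with norm at most $b$, the matrix Chernoff bound [19] places the spectrum of the average in $[\frac12,\frac32]$, except with probability at most $2pe^{-m/(12b)}$. □

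For a set $A$ of leaves, let $\mathbf v_A$ be the least-norm interpolant of the following values:

- $11y$ at the hub of class $y$ and at the class-$y$ leaves in $A$;
- $-11\theta y$ at the other leaves of class $y$.

Leaves outside $A$ contribute nothing to $\mathcal Q$, so

$$\|\mathbf v_A\|^2\le C(1+|A|).\tag{10}$$

Every positive–negative pair that contains a hub or a member of $A$ is ranked by $\mathbf v_A$ with margin at least $11(1-\theta)>4$. Taking $A$ to be all leaves shows that $\mathcal D(K,q)$ is $\sqrt{C_1K}$-separable, for an absolute constant $C_1\ge1$.

Call a leaf $s\mathbf e_0+\mathbf e_i$ *exceptional* for $\mathbf w$ if its score differs from $\theta f_{\mathbf w}(s\mathbf e_0)$ by more than $\frac18$. Say that $\mathbf w$ *separates the hubs* if $f_{\mathbf w}(\mathbf e_0)-f_{\mathbf w}(-\mathbf e_0)>\frac12$.

**Lemma 4.** Let $T\ge N$, and let $k$ be the number of leaf insertions in rounds $1,\dots,T$. Then $\mathbb Ek\le2qn$, where $n=N\ln(eT/N)$. For a faithful map and steps in $[0,1]$, every convex combination $\mathbf w$ of $\mathbf w_1,\dots,\mathbf w_{T+1}$ has at most $C_2(1+k)$ exceptional leaves, where $C_2$ is an absolute constant. If $\mathbf w$ separates the hubs, it strictly misranks every positive–negative pair of non-exceptional leaves.

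*Proof.* Each class has at most $\sum_{j\le T}\min(1,N/j)\le n$ insertions in expectation, and each inserted instance is a leaf with probability $q$.

Let $A$ be the set of inserted leaves. Every compared pair contains a stored instance, so (4) applies with $\mathbf v=\mathbf v_A$. All iterates, and hence $\mathbf w$, have norm at most $2\|\mathbf v_A\|$. The number of exceptional leaves is at most $64\mathcal Q(f_{\mathbf w})$, which is at most $C_2(1+k)$ by Lemma 3 and (10).

If $\mathbf w$ separates the hubs, the score of a non-exceptional positive leaf minus that of a non-exceptional negative leaf is at most $-\theta/2+1/4<0$. □

*Proof of Theorem 3.* Take $K=\lfloor B^2/C_1\rfloor$, with $B_0$ large enough that $K\ge4C_2$. Take $q=\min\{\frac12,K/(32C_2n)\}$.

With probability at least $3/4$ we have $k\le8qn$. This event does not depend on the step sizes. On it, every convex combination $\mathbf w$ has at most $K/2$ exceptional leaves. If $\mathbf w$ does not separate the hubs, then $\mathrm{err}(\mathbf w)\ge(1-q)^2\ge\frac14$. If it does, Lemma 4 gives $1-\mathrm{AUC}(\mathbf w)\ge q^2/4$. □

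*Proof of Corollary 1.* The upper bound follows from Theorem 2. For large $T$, that theorem also gives $\Pr(\mathrm{err}(\bar{\mathbf w})\ge\frac14)\le\frac14$. On the distribution of Theorem 3, the second alternative therefore holds with probability at least $\frac12$. □

### E. Proof of Theorem 4

*Proof.* Lemma 1 gives $\delta_t\le2\sqrt{6\eta t}$. By Lemma 2,

$$|\mathbb E[\mathcal L_t(\mathbf w_t)-L(\mathbf w_t)]|\le C\sqrt{\eta t/N+\eta/\pi}.$$

Combining this with (3) and $\sum_t\Pr(I_t=\emptyset)\le1/\pi$ proves (1).

Now put $\beta=1-q=\epsilon/12$, and let $M\ge3$.

(a) Let $\mathbf u$ be the least-norm interpolant of the values $-s$ at $s\mathbf e_0$ and $-s\theta$ at $s\mathbf e_0+\mathbf e_i$. By Lemma 3, $\|\mathbf u\|^2\le6$. It ranks all pairs of leaves with margin $2\theta>1$, so $L(\mathbf u)\le3(1-q^2)\le6\beta$. Inequality (1) gives $1-A_T\le6\beta+C/\sqrt M$, which is at most $\epsilon$ for large $M$.

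(b) Let $A$ be the set of leaves stored at some time during the rounds in $(T/M,T]$. Round $t$ has an insertion with probability at most $\sum_y\pi_yN\,\mathbb E[1/\nu_t^y]\le2N/t$. Hence $\mathbb E|A|\le CN\ln M$.

The comparator $\mathbf v_A$ has zero loss in those rounds whenever $I_t\ne\emptyset$, and loss at most 23 in every round. Since (3) holds on each sample path, (10) gives

$$\frac1T\sum_{t\le T}\mathbb E\mathcal L_t(\mathbf w_t)\le\frac{CN\ln M}{\eta T}+2\eta+\frac{23}M+\frac2T\le\frac{C\ln M}M.\tag{11}$$

Call a round *good* if, at its start, both buffers are nonempty and hubs form at least a fraction $\beta/2$ of each. By Chebyshev's inequality and (2), round $t$ fails to be good with probability at most $C\beta^{-1}(1/N+1/t)$.

In a good round where $\mathbf w_t$ does not separate the hubs, the conditional expected loss is at least $\beta\cdot\frac\beta2\cdot\frac12$. By (11), the expected fraction of rounds in which $\mathbf w_t$ does not separate the hubs is therefore at most $C\ln M/(\beta^2M)$.

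In every other round, Lemma 4 gives $\mathrm{AUC}(\mathbf w_t)\le2\beta+2C_2(1+k)/K$. Since $\mathbb Ek\le2n$ and $1\le n\le K/M$, we obtain

$$A_T\le2\beta+\frac CM+\frac{C\ln M}{\beta^2M},$$

which is at most $\epsilon$ for large $M$. □
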